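# Pivots, Consensus, and Disagreement: Continuous-Time Weighted-Median Opinion Dynamics on Networks without Majority Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous-time weighted-median opinion dynamics always converge, but existing results do not say which outcomes arise from a positive-measure set of initial opinions. We answer this question for networks without majority cycles, a class containing all weighted undirected networks. On any directed network, we show that a solution either oscillates about its limit forever or freezes: after a finite time, everyone follows one fixed individual. Outside a null set of initial conditions, each limit cluster of a non-oscillating solution is led by a pivot, which is a single individual or a pair. Without majority cycles, no solution oscillates. For such networks we obtain necessary and sufficient graph-theoretic conditions for each cluster pattern to have positive probability, and hence for almost-sure disagreement. On undirected networks, deciding whether consensus has positive probability is NP-complete. We also construct undirected networks on which, for i.i.d. initial opinions with a density, the discrete-time model reaches consensus with probability tending to one, while the continuous-time model reaches it with probability zero.

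*Key words:* Social Networks; Opinion Dynamics; Weighted Median; Consensus; Cohesive Sets.

## 1 Introduction

### 1.1 Background and Motivations

The weighted-median mechanism [2] replaces the average of classical opinion dynamics by a median, so that distant opinions exert no extra pull. Han, Hendrickx, Chen and Mei [1] added compromise to it. In their continuous-time weighted-median (CTWM) model, individuals drift toward the weighted median of the opinions they observe.

They proved that every solution converges, and gave two results on the outcome. Consensus is reached from all initial conditions exactly when the network has no two disjoint cohesive sets. Disagreement is reached from almost all initial conditions if the graph of decisive links has no globally reachable node.

Many ordinary networks meet neither condition. An example is any connected 3-regular graph with equal weights and two vertex-disjoint cycles. Stability analysis does not help, because all equilibria are stable [1]. Two basic questions therefore remain. Which divisions of a group actually form from generic initial opinions? What determines the opinion on which each part settles?

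In a complete graph with equal weights and no self-loops, the middle individual or the middle pair decides, as in the median voter theorem [15]. We show that a version of this principle holds on every network without majority cycles, and that it answers both questions there.

### 1.2 Literature Review

The closest works are [1] and the analysis of the discrete-time model by Mei et al. [3]. The latter reduces almost-sure disagreement to a question about finitely many initial states and proves it NP-hard. That reduction uses the fact that no new opinion values appear, which is false once individuals compromise.

Other studies treat prejudice [4], higher-order interactions [5], mixtures of averaging and median individuals [6], and simulations on large networks [7]. The theory of piecewise affine non-expansive maps gives linear convergence rates [8], but does not describe the limits.

We borrow several ideas. Level sets of median dynamics are known to behave like majority dynamics [3, 9]. The decrease of the cut weight under majority updates is classical [10], and the absence of majority cycles is the finite improvement property of Monderer and Shapley [11]. We pass from sets to real vectors by the Lovász extension [12]. A geometrically weighted sum of sorted values, used in Appendix A, is a device of Hendrickx and Tsitsiklis [13]. We apply it to decay rates rather than to opinions. Partitions in which neither side contains a cohesive subset resemble those in Stiebitz's work on degree constraints [14].

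### 1.3 Contribution

Firstly, we describe all non-oscillating solutions on arbitrary directed networks (Theorem 5). After a finite time, the ranking of opinions is fixed and

$$x_i(t)=x_i^*+p_i(t)e^{-t}+b_ie^{-2t}$$

with polynomials $p_i$. On networks without majority cycles, including all weighted undirected networks, this covers every solution.

Secondly, outside a null set of initial conditions, each limit cluster of a non-oscillating solution is led by one individual or one pair (Theorem 6). This pivot separates the population into two camps, each cohesive together with the pivot. For networks without majority cycles, this characterizes the cluster patterns of positive probability and closes the gap between the two conditions of [1] (Theorem 7).

Thirdly, we draw consequences for undirected networks. Deciding whether consensus has positive probability is NP-complete. Compromise can turn nearly certain consensus into almost-sure disagreement. On all but an exponentially small fraction of equally weighted 3-regular graphs, consensus has probability exactly zero.

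Self-loops and tied medians are allowed throughout. We do not classify oscillating solutions, which can occur when majority cycles are present.

### 1.4 Organization

Section 2 fixes the model and the definitions. Section 3 contains the main results, Section 4 their consequences, and Section 5 the conclusions. Two lemmas are proved in the appendices.

## 2 Basic Definitions and Model Setup

Let $V=\{1,\dots,n\}$, and let $W=(w_{ij})$ be a row-stochastic influence matrix. For $S\subseteq V$, write $\bar S=V\setminus S$, $w_i(S)=\sum_{j\in S}w_{ij}$ and $\min_Sx=\min_{j\in S}x_j$. An empty minimum is $+\infty$ and an empty maximum is $-\infty$.

"Eventually" means for all sufficiently large $t$. An outcome has *positive probability* if the initial conditions leading to it have positive Lebesgue measure.

**Definition 1 (CTWM dynamics [1]).** An entry $m$ of $x\in\mathbb R^n$ is a weighted median for $i$ if $w_i(\{j:x_j<m\})\le 1/2$ and $w_i(\{j:x_j>m\})\le 1/2$. Let $\operatorname{Med}_i(x)$ be the weighted median closest to $x_i$. The CTWM dynamics are

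$$\dot x=\operatorname{Med}(x)-x. \tag{1}$$

We say that $S$ *carries* $i$ if $w_i(S)>1/2$, or if $w_i(S)=1/2$ and $i\in S$. Exactly one of $S$ and $\bar S$ carries $i$, and a superset of a set carrying $i$ also carries $i$. Hence any two sets carrying $i$ intersect.

**Definition 2 (Cohesive set, core and depth).** A non-empty set is *cohesive* if it carries each of its members. For $U\subseteq V$, put

$$U^{(0)}=U,\qquad U^{(k+1)}=\{i\in U^{(k)}: U^{(k)}\text{ carries }i\}.$$

These sets decrease to a set $\operatorname{core}(U)$. It is the largest cohesive subset of $U$, or is empty if there is none. A node of $U^{(k)}\setminus U^{(k+1)}$ has *depth* $k$ in $U$.

Our cohesive sets are those of [1], from which we use three facts.

- **(F1)** $\operatorname{Med}$ is non-expansive in the maximum norm. Thus the flow $\phi(t,\cdot)$ of (1) is defined and Lipschitz for every real $t$.
- **(F2)** If $M$ is cohesive, then $\min_Mx(t)$ is non-decreasing and $\max_Mx(t)$ is non-increasing.
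- **(F3)** Every solution converges to an equilibrium $x^*$.

A link $(i,j)$ is *decisive* if $w_i(S)>1/2>w_i(S\setminus\{j\})$ for some $S$. We need this notion only for comparison with [1].

**Definition 3 (Pattern and oscillation).** The *pattern* of a solution is the ordered partition $(C_1,\dots,C_r)$ of $V$ into the level sets of $x^*$, listed from the highest value to the lowest. The sets $C_k$ are its *clusters*. Consensus means $r=1$. A solution is *non-oscillating* if, for every $i$, the sign of $x_i(t)-x_i^*$ in $\{-1,0,1\}$ is eventually constant.

The next definition introduces the central structure of the paper.

**Definition 4 (Standoff and pivot).** A *standoff* is a partition $(U,Z,L)$ of $V$, with $U$ and $L$ possibly empty, such that $U\cup Z$ and $L\cup Z$ are cohesive and one of the following holds:

1. $Z=\{z\}$ is a single node;
2. $Z=\{u,l\}$ is a pair, with $w_u(L\cup\{l\})>1/2$ and $w_l(U\cup\{u\})>1/2$.

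The set $Z$ is its *pivot*. Its *cone* is, respectively, the open set

$$\{x:\min\nolimits_Ux>x_z>\max\nolimits_Lx\}\quad\text{or}\quad\{x:\min\nolimits_Ux>x_u>x_l>\max\nolimits_Lx\}.$$

Standoffs $(U_k,Z_k,L_k)$, $k=1,\dots,r$, *support* the ordered partition $(C_1,\dots,C_r)$ if, for every $k$,

$$\operatorname{core}(U_k)=\bigcup_{s<k}C_s,\qquad \operatorname{core}(L_k)=\bigcup_{s>k}C_s. \tag{2}$$

**Definition 5 (Majority cycle).** Given a split $(S,\bar S)$, a *flip* moves to the other side one node that has more than half of its weight on that other side. A *majority cycle* is a non-empty sequence of flips that returns to the initial set $S$.

A network is *undirected* if $w_{ij}=a_{ij}/\sum_ka_{ik}$ for a symmetric non-negative matrix $(a_{ij})$. It has no majority cycle, because each flip strictly lowers the cut weight $\sum_{i\in S,\,j\notin S}a_{ij}$.

**Remark 1.** To exclude majority cycles, it suffices to have numbers $d_i>0$ with $d_iw_{ij}=d_jw_{ji}$ whenever $i,j$ lie in the same strongly connected component. Indeed, in a majority cycle, choose a component with flips from which no other component with flips is reachable. Sum $d_iw_{ij}$ over the links that start in this component and cross the split, counting each internal pair once. Flips in the component strictly lower this sum, and the other flips leave it unchanged, a contradiction. Thus arbitrary hierarchies of undirected groups are covered.

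**Lemma 1 (Max–min form).** For all $i$ and $x$,

$$\operatorname{Med}_i(x)=\max_{S\text{ carries }i}\ \min\nolimits_S x. \tag{3}$$

This formula extends $\operatorname{Med}$ continuously to $[-\infty,\infty]^n$. Moreover:

1. $\operatorname{Med}_i(x)>c$ if and only if $\{j:x_j>c\}$ carries $i$. The same holds with $\ge$, $<$ or $\le$ in both places.
2. If $S$ carries $i$, then $\min_Sx\le \operatorname{Med}_i(x)\le\max_Sx$.

*Proof:* Let $a\le b$ be the smallest and largest weighted medians for $i$. If $x_i\in[a,b]$, then $x_i$ is itself a weighted median. Hence $\operatorname{Med}_i(x)=\max\{a,\min\{x_i,b\}\}$.

Put $S=\{j:x_j>c\}$. Then $a>c$ exactly when $w_i(S)>1/2$, and $b>c$ exactly when $w_i(S)\ge1/2$. So $\operatorname{Med}_i(x)>c$ exactly when $S$ carries $i$. The right side of (3) has the same property for every $c$, which proves (3). Statement 1 follows from (3) and complementation. Statement 2 follows because sets carrying $i$ intersect. ∎

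In particular, the sign of $\operatorname{Med}_i(x)$ depends only on the signs of the entries of $x$. By its definition, $\operatorname{Med}$ also commutes with scalar multiplication and with adding multiples of $\mathbf 1$.

## 3 Asymptotic Structure of the Continuous-Time Weighted-Median Opinion Dynamics

### 3.1 Lemmas on a Single Opinion Level

We study a solution near a level $c$ through the magnified deviation

$$y(t)=e^t\big(x(t)-c\mathbf 1\big),\qquad\text{which satisfies}\qquad \dot y=\operatorname{Med}(y). \tag{4}$$

The following lemma is the main technical step. It is proved in Appendix A.

**Lemma 2 (Structure at a level).** Let $W$ be arbitrary. Let $x(t)$ be a solution and $c$ a real number such that the sign of every $x_i(t)-c$ is eventually constant. Then $y(t)$ converges in $[-\infty,\infty]^n$. Let $U$, $Z$, $L$ be the sets on which its limit is positive, zero and negative.

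1. Each of $U\cup Z$ and $L\cup Z$ carries all its members.
2. For $i\in Z$, there are $b_i\in\mathbb R$ and $\sigma(i)\in Z$ such that eventually
$$y_i=b_ie^{-t},\qquad \operatorname{Med}_i(y)=y_{\sigma(i)}=-y_i.$$
3. Let $i$ have depth $k$ in $U$. There are $b_i\in\mathbb R$, a polynomial $p_i$ of degree $k$, and a node $\sigma(i)$ that lies in $Z$ or has smaller depth in $U$, such that eventually
$$y_i=p_i(t)+b_ie^{-t},\qquad \operatorname{Med}_i(y)=y_{\sigma(i)}.$$
The same holds for $L$.
4. $\{i:x_i^*>c\}=\operatorname{core}(U)$ and $\{i:x_i^*<c\}=\operatorname{core}(L)$.

Conversely, every standoff produces this situation from an open set of initial conditions.

**Proposition 3 (Invariance of cones).** Let $W$ be arbitrary, and let $x(0)$ lie in the cone of a standoff $(U,Z,L)$. Let $c$ be the mean of $x(0)$ over $Z$. Then $x(t)$ stays in the cone, its mean over $Z$ stays equal to $c$, and the sign of every $x_i(t)-c$ is constant. Moreover,

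$$\{i:x_i^*>c\}=\operatorname{core}(U),\qquad \{i:x_i^*<c\}=\operatorname{core}(L).$$

*Proof:* If $Z=\{z\}$, write $u=l=z$. Both $U\cup Z$ and $L\cup\{l\}$ carry $u$. Inside the cone, Lemma 1 therefore gives $\operatorname{Med}_u(y)=y_l$, and likewise $\operatorname{Med}_l(y)=y_u$. While the solution remains in the cone,

$$y_u(t)=-y_l(t)=y_u(0)e^{-t}.$$

For $i\in U$, cohesiveness of $U\cup Z$ gives $\dot y_i\ge y_l=\dot y_u$. So $y_i-y_u$ is non-decreasing. Similarly, $y_l-y_i$ is non-decreasing for $i\in L$. None of the strict inequalities defining the cone can fail in finite time.

These bounds also show that the signs are constant, that $y$ tends to zero on $Z$, and that $y$ is bounded away from zero on $U$ and $L$. Thus $U,Z,L$ are the sets of Lemma 2, and its last statement completes the proof. ∎

The next lemma supplies the hypothesis of Lemma 2. It is proved in Appendix B.

**Lemma 4 (Finitely many crossings).** Suppose that $W$ has no majority cycle. For every solution, every $i$ and every $c\in\mathbb R$, the sign of $x_i(t)-c$ is eventually constant.

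### 3.2 Main Results

We first describe non-oscillating solutions, with no genericity assumption.

**Theorem 5 (Oscillation or freezing).** Let $W$ be arbitrary, and let $x(t)$ be a non-oscillating solution of (1). There are a time $T$, a map $\sigma:V\to V$, numbers $b_i$, and polynomials $p_i$ that are zero or of degree at most $n-2$, such that for all $t\ge T$ and all $i$,

$$\operatorname{Med}_i(x(t))=x_{\sigma(i)}(t),\qquad x_i(t)=x_i^*+p_i(t)e^{-t}+b_ie^{-2t}. \tag{5}$$

In particular, the ranking of the opinions is eventually constant. If $W$ has no majority cycle, every solution is non-oscillating.

*Proof:* Let $c$ be an entry of $x^*$. The sign of $x_i(t)-c$ is eventually constant, by assumption if $x_i^*=c$ and by convergence otherwise. By Lemma 2(4), each node with limit $c$ lies in $Z$ or has a depth in $U$ or $L$. Statements 2 and 3 of that lemma give (5).

If a node has depth $k$, then the depths $0,\dots,k$ all occur, and $Z$ is non-empty by statement 3. Hence $k\le n-2$. The difference of two functions of the form (5) has an eventually constant sign, so the ranking freezes. The last assertion follows from Lemma 4. ∎

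For special initial conditions, the set $Z$ of Lemma 2 can be large. Generically it has one or two members.

**Theorem 6 (Pivots).** For every $W$ there is a null set $\mathcal E\subset\mathbb R^n$ with the following property. Suppose that $x(0)\notin\mathcal E$ and that the solution is non-oscillating, with pattern $(C_1,\dots,C_r)$. Then there are standoffs $(U_k,Z_k,L_k)$ supporting this pattern such that $x(t)$ enters all their cones in finite time.

From that time on, the limit opinion of $C_k$ equals the mean of the current opinions of the one or two members of $Z_k$. Iterating the map $\sigma$ of Theorem 5 takes every member of $C_k$ into $Z_k$.

*Proof:* Let $\mathcal H$ be the union of the finitely many hyperplanes

$$x_i+x_j=x_{i'}+x_{j'},\qquad \{i,j\}\ne\{i',j'\},$$

where $i=j$ and $i'=j'$ are allowed. Put $\mathcal E=\bigcup_{m\in\mathbb N}\phi(-m,\mathcal H)$. Lipschitz maps of $\mathbb R^n$ take null sets to null sets, so $\mathcal E$ is null by (F1).

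Fix a cluster with limit $c$ and apply Lemma 2. The set $Z$ is non-empty. Otherwise, statement 1 would make $U$ and $L$ equal to their cores, and by statement 4 no node would have limit $c$.

By statement 2, eventually

$$x_i(t)+x_{\sigma(i)}(t)=2c\qquad\text{for all }i\in Z.$$

At a large integer time, $x(t)\notin\mathcal H$. Hence all the sets $\{i,\sigma(i)\}$ with $i\in Z$ coincide. Therefore $Z$ is a single node, or $Z=\{u,l\}$ with $\sigma(u)=l$ and $\sigma(l)=u$.

In the second case, $x(t)\notin\mathcal H$ also gives $b_u\ne b_l$, and we name the nodes so that $b_u>b_l$. Eventually the opinions on $U$ lie above those on $Z$, and the opinions on $L$ lie below them. Since $\operatorname{Med}_u(x)=x_l$, Lemma 1 shows that $L\cup\{l\}$ carries $u$. This set does not contain $u$, so $w_u(L\cup\{l\})>1/2$. Similarly, $w_l(U\cup\{u\})>1/2$.

In both cases, Lemma 2(1) now shows that $(U,Z,L)$ is a standoff, and $x(t)$ eventually lies in its cone. Lemma 2(4) gives (2). The last two assertions follow from Proposition 3 and Lemma 2(3). ∎

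We can now characterize the outcomes of positive probability.

**Theorem 7 (Patterns, consensus and disagreement).** Suppose that $W$ has no majority cycle, as is the case for every undirected network.

1. An ordered partition of $V$ has positive probability as a pattern if and only if it is supported by standoffs.
2. Consensus has positive probability if and only if there is a standoff $(U,Z,L)$ in which neither $U$ nor $L$ contains a cohesive set. Otherwise, almost every solution converges to disagreement.
3. The conclusion of Theorem 6 holds on an open dense set of initial conditions with null complement, and the pattern is locally constant on this set.

*Proof:* No solution oscillates, by Theorem 5. By Theorem 6, an unsupported pattern can arise only from $\mathcal E$.

Conversely, let standoffs $(U_k,Z_k,L_k)$ support $(C_1,\dots,C_r)$. By (2), $U_k$ contains the earlier clusters, $L_k$ contains the later ones, and $Z_k\subseteq C_k$. List the nodes in the order

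$$C_1\cap U_1,\ \ Z_1,\ \ C_1\cap L_1,\ \ C_2\cap U_2,\ \ Z_2,\ \ C_2\cap L_2,\ \dots,$$

with $u$ before $l$ in each pair. Every vector that strictly decreases along this list lies in all $r$ cones. Their intersection is thus a non-empty open set. By Proposition 3, every solution that meets it has pattern $(C_1,\dots,C_r)$. This proves statement 1, and statement 2 is the case $r=1$.

For statement 3, take the set of initial conditions whose solutions meet such an intersection, for some supported pattern. For each pattern this set is open, by continuity of the flow. The union over all patterns contains $\mathbb R^n\setminus\mathcal E$, so it is dense and has null complement. ∎

**Remark 2.** The "if" parts of Theorem 7 hold for every network. The "only if" parts need a hypothesis. On a directed triangle, every solution reaches consensus, yet $V$ is the only cohesive set, so there is no standoff.

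The degree bound in Theorem 5 is attained on an undirected path with $a_{11}=1$ and $a_{k,k+1}=2^{-k}$. There node 1 never moves, and node $k+1$ follows node $k$.

**Remark 3.** On a well-mixed network, pivots are close to being median voters. Suppose that $W$ is symmetric and that its eigenvalues on $\mathbf 1^\perp$ are at most $\lambda$, where $\lambda\ge0$. A cohesive set $M$ satisfies

$$|M|/2\le \mathbf 1_M^\top W\mathbf 1_M\le |M|^2/n+\lambda|M|.$$

Hence, in every standoff, both $U\cup Z$ and $L\cup Z$ have at least $(1/2-\lambda)n$ members.

## 4 Further Discussion and Examples

Call a standoff as in Theorem 7(2) a *consensus standoff*. We will use the following observation twice:

> If $w_{zz}>1/2$, then every consensus standoff has pivot $\{z\}$.

Indeed, $\{z\}$ is cohesive, so $z\notin U\cup L$. The inequalities of Definition 4 prevent $z$ from belonging to a pair.

We first show that no efficiently testable condition can replace the one in Theorem 7(2), unless P = NP.

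**Proposition 8 (Complexity).** Deciding whether consensus has positive probability on an undirected network with integer weights $a_{ij}$ is NP-complete.

*Proof:* Cores can be computed in polynomial time from Definition 2, so a consensus standoff is a certificate.

It is NP-complete to decide whether the vertices of a graph $H$ can be split into two sets inducing forests [16]. Given $H$ with $m$ vertices, add a node $z$. Give weight 1 to each edge of $H$, and set

$$a_{ii}=\deg_H(i),\qquad a_{iz}=a_{zi}=3,\qquad a_{zz}=3m+1.$$

Every consensus standoff has pivot $\{z\}$. A vertex $i$ of $H$ has total weight $2\deg_H(i)+3$, so every set containing $z$ is cohesive.

A non-empty set of vertices of $H$ is cohesive exactly when it induces a subgraph of minimum degree at least two. Hence a set of vertices of $H$ has empty core exactly when it induces a forest. The consensus standoffs are therefore the splits of $H$ into two induced forests. ∎

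We next compare (1) with the discrete-time model of [2, 3]. There, at each step, a uniformly random individual $i$ replaces $x_i$ by $\operatorname{Med}_i(x)$. One might expect compromise to favor agreement, but it can have the opposite effect.

**Proposition 9 (The effect of compromise).**

1. On a network without majority cycles, if consensus has positive probability under (1), then the discrete-time model reaches consensus with positive probability from every initial state in a non-empty open set.
2. For every $n\ge4$ there is an undirected network, whose decisive graph has a globally reachable node, with the following property. For i.i.d. initial opinions with a density, consensus has probability zero under (1), and probability at least
$$1-\frac{2\,(1+\ln(n-1))}{n-1}$$
in the discrete-time model.

*Proof:* (1) Start in the cone of a consensus standoff, with $u=l=z$ if the pivot is a single node. Put $c=x_l$. Update $u$, which takes the value $c$. Then update the nodes of $U$ in order of increasing depth.

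A node of depth $k$ is carried by $U\cup Z$, where all opinions are at least $c$. It is also carried by $V\setminus U^{(k)}$, where all opinions are by then at most $c$. So it takes the value $c$. Treat $L$ in the same way. This finite update sequence has positive probability and ends in consensus.

(2) Take a leader $z$, a spokesperson $s$, and a committee $M$ of $m=n-2$ members. The non-zero symmetric weights are

$$a_{zz}=4m^2,\qquad a_{zs}=2m^2,\qquad a_{si}=2m-1,\qquad a_{ij}=2\qquad(i,j\in M),$$

including $i=j$. Then $\operatorname{Med}_z(x)=\operatorname{Med}_s(x)=x_z$. A member $i\in M$ is carried exactly by the sets that contain $M$, or contain $s$ and some member of $M$. Thus $\operatorname{Med}_i(x)$ is the point of $[\min_Mx,\max_Mx]$ closest to $x_s$. The links $(i,s)$ and $(s,z)$ are decisive, so $z$ is globally reachable.

A consensus standoff must have pivot $\{z\}$, and by symmetry we may assume $s\in U$. If some member of $M$ lies in $L$, it is carried by $L\cup\{z\}$, which forces $M\subseteq L$. So the cohesive set $M$ lies in $U$ or in $L$, a contradiction. By Theorem 7, consensus has probability zero under (1).

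In the discrete-time model, let $J$ be the number of members of $M$ not yet updated when $s$ first updates. It is uniform on $\{0,\dots,m\}$ and independent of the initial opinions. Given $J$, with probability at least $1-2/(J+1)$ these members hold opinions on both sides of $x_z$. In that event, every later update of a member gives the value $x_z$, and consensus follows almost surely. Averaging over $J$ gives the bound. ∎

The mechanism in statement 2 is visible in (5). The spokesperson approaches the leader like $e^{-t}$, while the committee trails like $te^{-t}$. The whole committee therefore ends up on one side of the leader, where its cohesion holds it.

Almost-sure disagreement despite a connected decisive graph is also typical in a standard family of networks.

**Proposition 10 (3-regular networks).** Let $G$ be a simple 3-regular graph with equal weights. Consensus has positive probability if and only if $V$ is covered by two induced cycles whose only common vertices are the two ends of an edge. The fraction of labelled 3-regular graphs on $n$ vertices with this property is $O((2/3)^{n/2})$.

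*Proof:* Cohesive sets are those inducing minimum degree at least two. A single pivot would need two neighbors in each of $U$ and $L$, which is impossible. In a pair, each node must be adjacent to the other, to one node of $U$, and to one node of $L$.

In a consensus standoff, $U$ therefore induces a non-empty forest joined to $Z$ by exactly two edges. A tree on $k$ vertices has degree sum $2k-2$, so each tree of this forest needs at least two edges to $Z$. Hence there is one tree, and all degrees in $U\cup Z$ equal two. Thus $U\cup Z$ induces a cycle, and so does $L\cup Z$. Conversely, two cycles as in the statement give a consensus standoff.

Such a graph consists of a Hamilton cycle, the chord $ul$, and a perfect matching between $U$ and $L$. In the configuration model, at most $n!\,6^n\,(n/2-1)!$ of the $(3n-1)!!$ pairings have this form. The three factors count the order of the vertices, the roles of the half-edges, and the matching. By Stirling's formula, the ratio is $O((2/3)^{n/2})$. A random pairing is simple with probability tending to $e^{-2}$, and is then uniform over labelled 3-regular graphs [17]. ∎

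## 5 Conclusions

On networks without majority cycles, every solution of the CTWM dynamics becomes linear after a finite time. For almost every initial condition on such a network, the final opinion of each cluster is then the opinion of one individual or the midpoint of two. Standoffs characterize the cluster patterns of positive probability, and so give an exact condition for almost-sure disagreement. On general directed networks, the same description applies to non-oscillating solutions.

Two problems are not addressed here: describing the oscillating solutions, and estimating the probability of a supported pattern on large networks.

## Appendix A: Proof of Lemma 2

We repeatedly use a standard fact: two locally Lipschitz functions of $t$ have equal derivatives at almost every point where their values agree. In particular, at almost every time, a minimum, maximum or order statistic has the same derivative as any entry attaining it.

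**Step 1: Limits and statement 1.** The signs of the entries of $y$ are eventually constant. By Lemma 1 and (4), so are those of $\dot y$. Hence each $y_i$ is eventually monotone, and $y(t)\to y^\infty\in[-\infty,\infty]^n$.

By continuity, $\dot y_i\to\operatorname{Med}_i(y^\infty)$. If this limit is negative, then $y_i\to-\infty$. For $i\in U\cup Z$ it is therefore non-negative, which means that $U\cup Z$ carries $i$. The argument for $L\cup Z$ is symmetric.

**Step 2: On $Z$, no non-zero entry decays faster than $e^{-t}$.** Fix $t_0$ after which all signs of $y$ and $\dot y$ are constant, and the entries on $Z$ lie strictly between those on $L$ and those on $U$. For $i\in Z$ and $t\ge t_0$, Step 1 and Lemma 1(2) show that $\operatorname{Med}_i(y)$ equals an entry of $y$ on $Z$.

If $y_i$ vanishes after $t_0$, statement 2 holds for $i$ with $b_i=0$ and $\sigma(i)=i$. Let $Y$ be the set of the remaining nodes of $Z$. In Steps 2–4 we may assume $Y\ne\emptyset$.

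For $i\in Y$, the convergence $y_i\to0$ forces $\dot y_i$ to be non-zero, with sign opposite to that of $y_i$. So $\operatorname{Med}_i(y)=y_{j(i)}$ for some $j(i)\in Y$, which may depend on $t$. Put

$$r_i=|y_i|,\qquad \lambda_i=\frac{|\operatorname{Med}_i(y)|}{r_i}=\frac{r_{j(i)}}{r_i}.$$

These functions are positive and locally Lipschitz, and $\dot r_i=-r_{j(i)}=-\lambda_ir_i$. Hence, almost everywhere,

$$\frac{d}{dt}\ln\lambda_i=\lambda_i-\lambda_{j(i)}. \tag{A.1}$$

We claim that $\lambda_i\le1$ for all $i\in Y$ and $t\ge t_0$. Let $m=|Y|$, let $\lambda_{(1)}\ge\dots\ge\lambda_{(m)}$ be the sorted rates, and define the locally Lipschitz function

$$F(t)=\sum_{k=1}^m3^{-k}\max\{\ln\lambda_{(k)}(t),0\}.$$

Fix a time at which all the derivative identities hold. Label $Y$ so that $\lambda_1\ge\dots\ge\lambda_m$, and let $s$ be the number of rates exceeding 1. By (A.1),

$$\dot F=\sum_{k\le s}3^{-k}\big(\lambda_k-\lambda_{j(k)}\big). \tag{A.2}$$

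Suppose $s\ge1$. For $h\le s$, let $k$ maximize $r_k$ among $1,\dots,h$. Since $r_{j(k)}=\lambda_kr_k>r_k$, we have $j(k)>h$. In particular, $s<m$.

Expand each difference in (A.2) as a telescoping sum of the gaps $g_h=\lambda_h-\lambda_{h+1}\ge0$. The coefficient of $g_h$ is

$$\sum_{k\le s:\ k\le h<j(k)}3^{-k}\ -\sum_{k\le s:\ j(k)\le h<k}3^{-k}.$$

For $h>s$, the second sum is empty, so the coefficient is non-negative. For $h\le s$, the first sum is non-empty by the preceding paragraph, so the coefficient is at least

$$3^{-h}-\sum_{k>h}3^{-k}=\tfrac12\,3^{-h}.$$

Since $\lambda_{s+1}\le1$ and $F\le\frac12\ln\lambda_1$, we obtain

$$\dot F\ \ge\ \tfrac12\,3^{-n}(\lambda_1-\lambda_{s+1})\ \ge\ \tfrac12\,3^{-n}\big(e^{2F}-1\big)\ \ge\ 3^{-n}F^2.$$

If $s=0$, then $F=\dot F=0$. Thus $\dot F\ge3^{-n}F^2$ almost everywhere. A positive value of $F$ would lead to blow-up in finite time, whereas $F$ is finite on $[t_0,\infty)$. Hence $F\equiv0$, which proves the claim.

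**Step 3: On $Z$, no entry decays more slowly than $e^{-t}$.** For $i\in Y$, put $q_i=e^tr_i$. By Step 2,

$$\dot q_i=q_i-q_{j(i)}\ge0. \tag{A.3}$$

So $q_i$ increases to some $\beta_i\in(0,\infty]$. Outside $Z$, the entries of $e^ty$ tend to $\pm\infty$. The whole vector $e^ty$ therefore converges in $[-\infty,\infty]^n$. By Lemma 1, $q_{j(i)}=|\operatorname{Med}_i(e^ty)|$ converges in $[0,\infty]$.

Suppose that $H=\{i\in Y:\beta_i=\infty\}$ is non-empty, and let $i\in H$. If $q_{j(i)}$ had a finite limit, then

$$r_i(t)=\int_t^\infty|\operatorname{Med}_i(y(\tau))|\,d\tau=O(e^{-t}),$$

contradicting $\beta_i=\infty$. Hence $q_{j(i)}\to\infty$, and eventually $j(i)\in H$ for all $i\in H$. By (A.3), $\min_Hq$ is then eventually non-increasing, although it tends to infinity. So $H$ is empty.

**Step 4: Statement 2.** Both terms on the right of (A.3) now have finite limits. As $q_i$ is bounded, $\dot q_i\to0$, and so $q_{j(i)}\to\beta_i$. There are finitely many limits $\beta_j$, so eventually $\beta_{j(i)}=\beta_i$.

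The non-negative quantities $\delta_i=\beta_i-q_i$ then satisfy $\dot\delta_i=\delta_i-\delta_{j(i)}$. Thus $\max_Y\delta$ is eventually non-decreasing. Since it tends to zero, it is eventually zero.

Therefore $y_i=b_ie^{-t}$ eventually, for all $i\in Z$, and $\operatorname{Med}_i(y)=\dot y_i=-y_i$. For $i\in Y$, the value of $j(i)$ at any one sufficiently late time serves as $\sigma(i)$.

**Step 5: Statement 3.** We treat $U$. The case of $L$ follows by changing signs. First,

$$\liminf_{t\to\infty}\,y_i(t)/t^k>0\qquad\text{for all }i\in U^{(k)}. \tag{A.4}$$

For $k=0$ this is the definition of $U$. For $i\in U^{(k+1)}$, Lemma 1 gives $\dot y_i\ge\min_{U^{(k)}}y$, so (A.4) follows by induction.

We now prove statement 3 by induction on the depth. Let $i$ have depth $k$, and put $B=(U\cup Z)\setminus U^{(k)}$. This set consists of $Z$ and the nodes of smaller depth. It is the intersection of $U\cup Z$ and $V\setminus U^{(k)}$, which both carry $i$, so it is non-empty.

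By Step 4 and the induction hypothesis, each entry on $B$ is eventually a multiple of $e^{-t}$ plus a polynomial that is zero or of degree less than $k$. These entries therefore have an eventually constant ranking. They eventually lie strictly above all entries on $L$ and, by (A.4), strictly below all entries on $U^{(k)}$.

By Lemma 1(2), $\operatorname{Med}_i(y)$ is then an entry on $B$. For each $j\in B$, the set $\{j':y_{j'}\ge y_j\}$ is eventually constant. By Lemma 1(1), whether $\operatorname{Med}_i(y)\ge y_j$ eventually does not depend on $t$. Hence $\operatorname{Med}_i(y)=y_{\sigma(i)}$ eventually, for a fixed $\sigma(i)\in B$.

Integrating (4) gives $y_i=p_i(t)+b_ie^{-t}$ with $p_i$ of degree at most $k$. By (A.4), the degree is exactly $k$.

**Step 6: Statement 4.** Outside the two cores, $y_i$ grows at most polynomially, so $x_i\to c$. If $\operatorname{core}(U)$ is non-empty, it is cohesive, and all its opinions exceed $c$ at some time. By (F2), their limits exceed $c$. Similarly, the limits on $\operatorname{core}(L)$ are below $c$. ∎

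## Appendix B: Proof of Lemma 4

Let $\Phi(S)$ be the greatest length of a sequence of flips starting from $(S,\bar S)$. As there is no majority cycle, $0\le\Phi<2^n$. Each flip lowers $\Phi$ by at least one.

Fix $\kappa>0$, and put

$$z_i(t)=\tanh\big(\kappa(x_i(t)-c)\big),\qquad E(z)=\int_{-1}^1\Phi(\{i:z_i>s\})\,ds.$$

The function $E$ is Lipschitz, and $0\le E\le2^{n+1}$.

At almost every time, $z_i=z_j$ implies $\dot z_i=\dot z_j$. Fix such a time and divide $V$ into the classes $Q$ of nodes with equal opinions. Let $\dot z_Q$ be the common velocity on $Q$, and let $S_Q$ be the set of nodes with a higher opinion.

For small $h$, the vector $z+h\dot z$ has the same classes in the same order, and it differs from $z(t+h)$ by $o(h)$. Therefore

$$\frac{d}{dt}E(z)=\sum_Q\dot z_Q\,\big[\Phi(S_Q\cup Q)-\Phi(S_Q)\big].$$

If $\dot z_Q>0$, Lemma 1 gives $w_i(S_Q)>1/2$ for every $i\in Q$. The members of $Q$ can then be flipped into $S_Q$ one at a time, so the bracket is at most $-|Q|$.

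If $\dot z_Q<0$, every member of $Q$ has more than half of its weight outside $S_Q\cup Q$. The members can be flipped out of this set one at a time, so the bracket is at least $|Q|$.

Hence $\frac{d}{dt}E(z)\le-\sum_i|\dot z_i|$ almost everywhere. Each $z_i$ therefore has total variation at most $2^{n+1}$ on $[0,\infty)$, whatever the value of $\kappa$.

As $\kappa\to\infty$, $z_i(t)$ tends pointwise to $\operatorname{sgn}(x_i(t)-c)$, which thus obeys the same bound. An integer-valued function of finite total variation is eventually constant. ∎
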